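# A short proof of the Mercer theorem on noncompact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun extended the Mercer theorem to noncompact metric spaces and used it to describe the associated reproducing kernel Hilbert spaces. We give a short proof of his theorem. The spectral expansion of the integral operator is tested on normalized indicator functions of small sets. Continuity of the kernel makes the resulting coefficient vectors a Cauchy sequence in $\ell^2$, and the limit gives the Mercer expansion at every point. The argument uses neither the reproducing kernel Hilbert space nor compactness of the operator, and it applies to any $\sigma$-finite nondegenerate measure.

*Keywords:* Mercer kernel; Reproducing kernel Hilbert spaces; Nondegenerate Borel measure; Local averages

## 1. Introduction

A *Mercer kernel* on a metric space $(X,d)$ is a continuous symmetric function $K:X\times X\to\mathbf R$ for which every finite matrix $(K(x_i,x_j))$ is positive semidefinite. Write $K_x=K(x,\cdot)$. These functions span a dense subspace of a Hilbert space $\mathcal H_K$ of continuous functions, the reproducing kernel Hilbert space (RKHS) of $K$ [2], in which

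$$f(x)=\langle f,K_x\rangle_K,\qquad f\in\mathcal H_K,\ x\in X. \tag{1.1}$$

Let $\mu$ be a Borel measure on $X$ that is *nondegenerate*, that is, positive on nonempty open sets, and put

$$L_Kg(x)=\int_XK(x,y)g(y)\,d\mu(y). \tag{1.2}$$

For compact $X$ and finite $\mu$, the Mercer theorem [10,6] expands $K$ in the uniformly convergent series $\sum_i\lambda_i\phi_i(x)\phi_i(y)$ formed from the positive eigenvalues and orthonormal eigenfunctions of $L_K$. Sun [13, Theorem 2] obtained this expansion on noncompact spaces, with uniform convergence on compact sets. The difficulty is to prove equality at *every* point, including the diagonal. Uniformity then follows from Dini's theorem. The proofs known to us reach this equality in one of two ways.

The classical way is found in [11, Section 98] and, recently, in [3, Theorem 6.9]. Arendt and ter Elst [1, Theorem 5.2] carry it out on noncompact Euclidean domains. One shows that the remainders of the series define positive operators, and averages over small balls to get $\sum_i\lambda_i\phi_i(x)^2\le K(x,x)$. From this bound one deduces locally uniform convergence in each variable separately, and hence separate continuity of the sum. One then identifies the sum with $K$, first almost everywhere and finally everywhere.

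The other way passes through $\mathcal H_K$. Sun shows by Riemann sums and a density argument that $L_K$ maps into $\mathcal H_K$, and then projects $K_x$ onto the eigenfunctions. Carmeli, De Vito and Toigo [5] instead factor $L_K=JJ^*$, where $J:\mathcal H_K\to L^2(X,\mu)$ is the inclusion; see also [12,7,8]. One proves that $J$ is bounded and injective, computes its adjoint, transfers the eigenfunctions to an orthonormal basis of $\mathcal H_K$, and applies Parseval's identity. Boundedness of $J$ is immediate if $\int_XK(x,x)\,d\mu(x)<\infty$, but Sun does not assume this. Without it, [5, Proposition 5] uses vector-valued integrals and a truncation argument.

The purpose of this paper is to show that averaging alone gives the equality, in a single passage to the limit in $\ell^2$. Remainder operators, separate continuity and almost-everywhere identification are not needed, and neither is $\mathcal H_K$. Sun's description of $\mathcal H_K$ follows afterwards in a few lines.

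The tools are old. Averages over shrinking sets occur in the classical proof and in Brislawn's work on traces [4]. The observation that a sequence $v_n$ in a Hilbert space converges whenever $\langle v_n,v_m\rangle$ has a double limit is Loève's criterion [9], and Sun applies it to Riemann sums in [13, Lemma 1]. The final step by Dini's theorem is the classical one. Our contribution, which we have not seen elsewhere, is to apply the criterion to the eigenfunction coefficients of the averaging functions. This yields the expansion itself where the classical averaging yields only an upper bound.

## 2. The Mercer expansion on noncompact domains

We first state the assumptions and prove the expansion, and then describe $\mathcal H_K$. The last assumption is examined in Sections 3 and 4.

Let $K$ be a Mercer kernel and $\mu$ a nondegenerate Borel measure on $(X,d)$. Suppose that $X$ is the union of Borel sets $X_1\subset X_2\subset\cdots$ of finite measure. Sun also requires that the $X_k$ be compact and that every compact set lie in one of them; this section needs neither condition. We write $L^2=L^2(X,\mu)$ and denote its inner product by $\langle\cdot,\cdot\rangle$.

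**Assumption 1.** Each $K_x$ is square integrable.

**Assumption 2.** The operator $L_K$ is bounded and positive on $L^2$, and the function (1.2) is continuous for each $g\in L^2$.

**Assumption 3.** There is a finite or countable orthonormal system $\{\phi_i\}$ in $L^2$ with $L_K\phi_i=\lambda_i\phi_i$ and $\lambda_i>0$. It is complete in the sense that $L_Kg=0$ whenever $g$ is orthogonal to all the $\phi_i$.

These are the assumptions of [13]. Completeness is implicit there, and is used to pass from (2.10) to (2.11) of that paper. Stating it loses no generality, because the conclusion of Sun's theorem implies it (Proposition 1).

As usual, $\phi_i$ denotes the continuous representative $\lambda_i^{-1}L_K\phi_i$. The space $\ell^2$ is taken over the index set of $\{\phi_i\}$.

**Theorem 1** ([13, Theorem 2]). *Under Assumptions 1–3,*

$$K(x,y)=\sum_i\lambda_i\phi_i(x)\phi_i(y),\qquad x,y\in X. \tag{2.1}$$

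*The convergence is absolute and uniform on $Y_1\times Y_2$ for all compact sets $Y_1,Y_2\subset X$.*

**Proof.** For $g\in L^2$ put $Tg=(\sqrt{\lambda_i}\,\langle g,\phi_i\rangle)_i$. This vector lies in $\ell^2$ because $\lambda_i\le\|L_K\|$. By Assumption 3, $L_K$ annihilates $h-\sum_i\langle h,\phi_i\rangle\phi_i$ for every $h\in L^2$. Hence

$$L_Kh=\sum_i\lambda_i\langle h,\phi_i\rangle\phi_i\ \text{ in }L^2,\qquad \langle Tg,Th\rangle_{\ell^2}=\langle g,L_Kh\rangle. \tag{2.2}$$

For $x\in X$ and $n\in\mathbf N$, intersect the open ball of radius $1/n$ about $x$ with a sufficiently large $X_k$ to obtain a set $B_{x,n}$ of finite positive measure. Let $u_{x,n}=\mathbf 1_{B_{x,n}}/\mu(B_{x,n})$. By (2.2) and the continuity of $K$ at $(x,y)$,

$$\langle Tu_{x,n},Tu_{y,m}\rangle_{\ell^2}
=\frac{1}{\mu(B_{x,n})\mu(B_{y,m})}\int_{B_{x,n}}\int_{B_{y,m}}K(s,t)\,d\mu(t)\,d\mu(s)\longrightarrow K(x,y) \tag{2.3}$$

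as $n,m\to\infty$ independently. Taking $y=x$, we get

$$\|Tu_{x,n}-Tu_{x,m}\|_{\ell^2}^2\longrightarrow K(x,x)-2K(x,x)+K(x,x)=0.$$

So $Tu_{x,n}$ converges in $\ell^2$. Its $i$th coordinate is the mean of the continuous function $\sqrt{\lambda_i}\phi_i$ over $B_{x,n}$, so the limit is $\Phi(x):=(\sqrt{\lambda_i}\phi_i(x))_i$. Now (2.3) gives

$$\langle\Phi(x),\Phi(y)\rangle_{\ell^2}=K(x,y), \tag{2.4}$$

which is (2.1).

For uniformity we use Dini's argument. By (2.1), the continuous functions

$$r_N(x):=K(x,x)-\sum_{i\le N}\lambda_i\phi_i(x)^2=\sum_{i>N}\lambda_i\phi_i(x)^2$$

decrease to $0$ pointwise. Given $\varepsilon>0$, the open sets $\{r_N<\varepsilon\}$ increase to $X$, so they contain the compact set $Y_1\cup Y_2$ for all large $N$. For these $N$, the Cauchy–Schwarz inequality gives

$$\sum_{i>N}\lambda_i|\phi_i(x)\phi_i(y)|\le\sqrt{r_N(x)\,r_N(y)}<\varepsilon,\qquad (x,y)\in Y_1\times Y_2.\qquad\square$$

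The structure of $\mathcal H_K$ can now be read from (2.4). We use the standard isometry between two Hilbert space realizations of one kernel (compare [8, Theorem 2.3]).

**Theorem 2** ([13, Theorems 1 and 3]). *Under Assumptions 1–3, the functions $\sqrt{\lambda_i}\phi_i$ belong to $\mathcal H_K$ and are an orthonormal basis of it.*

**Proof.** By (1.1) and (2.4), $\langle K_x,K_y\rangle_K=\langle\Phi(x),\Phi(y)\rangle_{\ell^2}$. Hence $K_x\mapsto\Phi(x)$ extends to a linear isometry $V:\mathcal H_K\to\ell^2$, whose range is closed.

If $c\in\ell^2$ is orthogonal to this range, then $\sum_ic_i\sqrt{\lambda_i}\phi_i(x)=0$ for every $x$. The same series converges in $L^2$, and its $L^2$ sum agrees almost everywhere with its pointwise sum. Orthonormality of the $\phi_i$ gives $c=0$. Thus $V$ is unitary, and $V^{-1}$ carries the standard basis $\{e_i\}$ of $\ell^2$ to an orthonormal basis of $\mathcal H_K$. By (1.1),

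$$(V^{-1}e_i)(x)=\langle V^{-1}e_i,K_x\rangle_K=\langle e_i,\Phi(x)\rangle_{\ell^2}=\sqrt{\lambda_i}\phi_i(x).\qquad\square$$

Since $\mu$ is nondegenerate, a class in $L^2$ contains at most one continuous function. We identify the two in the next statement.

**Corollary 1** ([13, Corollary 1]). *Let $\overline{\mathcal D}_K$ be the closed span of $\{K_x:x\in X\}$ in $L^2$. Under Assumptions 1–3, $L_K^{1/2}$ has range $\mathcal H_K$ and maps $\overline{\mathcal D}_K$ isometrically onto $\mathcal H_K$.*

**Proof.** The function $L_Kg(x)=\langle K_x,g\rangle$ is continuous, so it vanishes almost everywhere exactly when $g$ is orthogonal to every $K_x$. Hence $\overline{\mathcal D}_K=(\ker L_K)^\perp$, which by (2.2) is the closed span of the $\phi_i$.

Again by (2.2), $L_K^{1/2}$ vanishes on $\ker L_K$ and sends $\sum_ic_i\phi_i$ to $\sum_ic_i\sqrt{\lambda_i}\phi_i$ for $c\in\ell^2$. By Theorem 2, the latter series also converges in $\mathcal H_K$, hence pointwise, so its two sums agree almost everywhere. Its norm in $\mathcal H_K$ is $\|c\|_{\ell^2}$, and every element of $\mathcal H_K$ has this form. $\square$

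## 3. The integral operator and completeness

If $L_K$ is compact, self-adjoint and positive, the spectral theorem for compact operators gives Assumption 3, completeness included. This covers the classical Mercer theorem, and it is how the assumption is verified in [13, Section 3]. We now show that, whether or not $L_K$ is compact, completeness holds in every case where the conclusion of Sun's theorem does.

**Proposition 1.** *Suppose that the $X_k$ are compact and that Assumptions 1 and 2 hold. Let $\{\phi_i\}$ be a finite or countable orthonormal system of continuous eigenfunctions of $L_K$ with eigenvalues $\lambda_i>0$. If (2.1) holds uniformly on each $X_k\times X_k$, then $L_Kg=0$ for every $g\in L^2$ orthogonal to all the $\phi_i$.*

**Proof.** If $g,h\in L^2$ vanish outside some $X_k$, they are integrable, and termwise integration of (2.1) gives

$$\langle L_Kg,h\rangle=\sum_i\lambda_i\langle g,\phi_i\rangle\langle h,\phi_i\rangle. \tag{3.1}$$

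Such functions are dense in $L^2$. Both sides of (3.1) are bounded bilinear forms, since $0<\lambda_i\le\|L_K\|$. So (3.1) holds for all $g,h\in L^2$. If $g$ is orthogonal to all the $\phi_i$, the right side vanishes for every $h$. $\square$

## 4. An example with the Gaussian kernel

Completeness does not follow merely from there being at most countably many positive eigenvalues. It must therefore be understood as part of Assumption 3 in [13].

**Example.** *Let $X=\mathbf R$ with Lebesgue measure, and let $K(x,y)=e^{-(x-y)^2}$. Then Assumptions 1 and 2 hold, but $L_K$ has no eigenvalues. The series in (2.1) is empty and does not represent $K$.*

**Proof.** The $K_x$ are translates of one function in $L^2$. Translation is continuous in $L^2$, so $L_Kg(x)=\langle K_x,g\rangle$ is continuous in $x$. The Fourier transform turns $L_K$ into multiplication by $\sqrt\pi\,e^{-\xi^2/4}$. This function is bounded and positive, and it takes each value at most twice. Hence $L_K$ is bounded and positive and has no eigenvalues. $\square$

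## References

[1] W. Arendt, A.F.M. ter Elst, Operators with continuous kernels, arXiv:1903.06359, 2019.

[2] N. Aronszajn, Theory of reproducing kernels, Trans. Amer. Math. Soc. 68 (1950) 337–404.

[3] A.S. Bandeira, A. Singer, T. Strohmer, Mathematics of Data Science, arXiv:2607.11938, 2026.

[4] C. Brislawn, Kernels of trace class operators, Proc. Amer. Math. Soc. 104 (1988) 1181–1190.

[5] C. Carmeli, E. De Vito, A. Toigo, Reproducing kernel Hilbert spaces and Mercer theorem, arXiv:math/0504071, 2005.

[6] F. Cucker, S. Smale, On the mathematical foundations of learning, Bull. Amer. Math. Soc. 39 (2002) 1–49.

[7] E. De Vito, V. Umanità, S. Villa, An extension of Mercer theorem to vector-valued measurable kernels, arXiv:1110.4017, 2011.

[8] A. Gheondea, An operator theoretical approach to Mercer's theorem, arXiv:2512.06475, 2025.

[9] M. Loève, Probability Theory II, fourth ed., Springer, New York, 1978.

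[10] J. Mercer, Functions of positive and negative type and their connection with the theory of integral equations, Philos. Trans. Roy. Soc. London Ser. A 209 (1909) 415–446.

[11] F. Riesz, B. Sz.-Nagy, Functional Analysis, Ungar, New York, 1955.

[12] I. Steinwart, C. Scovel, Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs, Constr. Approx. 35 (2012) 363–417.

[13] H. Sun, Mercer theorem for RKHS on noncompact sets, J. Complexity 21 (2005) 337–349.
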